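\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\err}{\operatorname{err}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title[Wasserstein Separation of Latent Groups]{Wasserstein Separation and the Recovery\\ of Latent Groups in Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how far apart the latent groups of a linear panel model must be when they may differ in any feature of the joint distribution of their $T$ errors. The error vector of each group is an unknown $\sigma$-Lipschitz function of any number of Gaussian shocks. Covariates are bounded, strictly exogenous and satisfy a rank condition, and there is a fixed, known number of non-negligible groups. For all relative sizes of $N$ and $T$, the minimax squared Wasserstein separation for classifying all $N$ units correctly is of order
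\[
\sigma^2\Big(\log N+\frac{T\log T}{\log (NT)}\Big).
\]
The group means may coincide. The threshold is asymptotically $8\sigma^2\log N$ when the first term dominates. When the second dominates, it is also the order of separation needed for $\sqrt{NT}$-consistent estimation of the slope. The estimator that attains it is an exhaustive search. I also prove that the barycenter criterion behind weighted grouped fixed effects identifies the groups through whichever features it uses, including covariance matrices and entire marginal distributions. If sampling error is small relative to the separations, one reassignment step gives it the optimal constant $8$.
\end{abstract}

\maketitle

\section{Introduction}

Grouped fixed effects (GFE) control for unobserved heterogeneity by sorting the units of a panel into a few latent types \citep{bm}. The sorting is done on average outcomes, although types may differ in many other ways. Two kinds of workers can have nearly the same expected earnings path and face very different volatility, downside risk or persistence. One would like to use these differences to tell them apart.

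The model is
\begin{equation}\label{model}
y_{it}=x_{it}'\theta^0+\alpha_{g_i^0t}+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
with unobserved memberships $g_i^0\in\{1,\dots,G\}$. Let $\mu_g$ be the distribution in group $g$ of the $T$-vector $v_i=y_i-x_i\theta^0$. The path of group effects $\alpha_g$ is the mean of $\mu_g$. The usual theory recovers the groups by assuming that $\norm{\alpha_g-\alpha_h}^2$ grows in proportion to $T$.

\citet{rivero} adds group variances through the weighted grouped fixed effects (WGFE) estimator. He notes that it minimizes the variance of a Wasserstein barycenter, and he defines a version with unrestricted covariance matrices (GGFE), for which he gives no asymptotic theory. His results for WGFE need the means to be further apart than GFE does. He leaves an arbitrary number of features to future work and suggests that each new feature may call for still more separation of the means.

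This paper answers the question for all features at once. I measure separation by
\[
\Delta=\min_{g\ne h}W_2(\mu_g,\mu_h),
\]
where $W_2$ is the quadratic Wasserstein distance on $\R^T$. It is at least the distance between the means, and it is positive whenever the distributions differ. I assume that each $\mu_g$ is the law of an unknown $\sigma$-Lipschitz function of independent standard normal shocks, with no limit on the number of shocks. Neither normality, stationarity nor mixing of the errors is required. The covariates are bounded, strictly exogenous and satisfy a rank condition, $G$ is fixed and known, and the group probabilities are bounded away from zero.

The main result (Theorems \ref{thm:all} and \ref{thm:lower}) is that the smallest separation at which some estimator classifies every unit correctly, throughout this model, satisfies
\begin{equation}\label{rate}
\Delta^2\asymp\sigma^2(\log N+\Lambda),\qquad \Lambda=\frac{T\log T}{\log(NT)}.
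\end{equation}
The first term would be needed even if the $\mu_g$ were known. When it dominates, its exact constant is $8$, as for normal groups that differ only in their means. The second term is the price of not knowing in which way the groups differ. When it dominates, a large multiple of $\sigma^2\Lambda$ permits the same inference as with known groups. At a small multiple there are designs in which no classifier beats guessing, and designs in which the slope cannot be estimated faster than $N^{-1/4}T^{-1/2}$.

Two consequences stand out. Suppose that $\Delta^2=\delta\sigma^2T$ for a small fixed $\delta$ and that $\log N=o(T)$. Then $N\ge T^{C/\delta}$ units suffice and $N\le T^{c/\delta}$ do not, for constants $c,C>0$. So a polynomial cross section can exploit any difference of this size between $T$-dimensional distributions, even though empirical distributions generally need exponentially many units to reach that accuracy. On the other hand, $\log N+\Lambda\ge\sqrt{T\log T}$ for every $N$. Below a constant multiple of $\sigma^2\sqrt{T\log T}$, no growth rate of the cross section guarantees exact recovery.

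The estimator behind \eqref{rate} is a search over a very large sieve. A researcher who chooses the features in advance can use the barycenter criterion instead. Theorem \ref{thm:bary} shows that, in the population, any mixing of the true groups worsens this criterion by an explicit amount, so it needs no separation of means. Theorem \ref{thm:chosen} gives the sample counterpart. It covers the GGFE criterion and a new one that uses the whole distribution of each period. For instance, with two groups and $T\le N$, a sum over periods of squared marginal Wasserstein distances above $(8+\epsilon)\sigma^2\log N$ is enough for exact recovery after one reassignment step.

Section \ref{sec:est} treats identification and defines the estimators. Section \ref{sec:asy} contains the asymptotic theory and the lower bounds. Proofs are in the Appendix.

\subsection{Related Literature}

The GFE estimators of \citet{bm}, \citet{cm} and \citet{mugnier} separate groups through their effects $\alpha_g$. The criterion of \citet{rivero} was obtained independently by \citet{boot}. Clustering by the variance of the barycenter \citep{ac} is due to \citet{yt}.

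Sharp clustering thresholds are known for mixtures with separated means. The exponent $\Delta^2/(8\sigma^2)$ appears in \citet{lz}, and \citet{ndaoud} and \citet{cy} find the effect of dimension for isotropic normal mixtures. \citet{cz} treat unequal normal covariances in fixed dimension. \citet{hg} allow high dimension and non-normal noise, and use covariances within the span of the means. Closer to the present setting, \citet{csv} cluster concentrated distributions through differences in their covariance matrices. \citet{aragam} study identification of nonparametric mixtures on a fixed space under separation conditions. I know of no earlier minimax threshold for separation in the Wasserstein distance between whole distributions of growing dimension.

Several tools are borrowed. Tests between convex balls of distributions go back to \citet{lecam}, and \citet{gao} use Wasserstein balls. The step from a transport inequality to an error probability is the argument of \citet{marton}. The sieve estimator compares distributions through finitely many test functions, as in \citet{yatracos}. Learning by low-degree Hermite expansion is standard \citep{kos}, and \citet{bk} study the entropy of Lipschitz functions in high dimension. Rates for learning Lipschitz images of a latent variable, such as those of \citet{sbd}, depend on the latent dimension. I remove that dependence with a random substitution that \citet{gkr} used to preserve correlations of Gaussian polynomials. The additional step here is to show that it nearly preserves a whole $T$-dimensional distribution.

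\section{Grouped Fixed Effects Estimation with Arbitrary Features}\label{sec:est}

Vector norms are Euclidean. For matrices, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the Frobenius norm. All distributions have finite second moments, and $\mu f=\int f\,d\mu$. For $q=1,2$, $W_q(\mu,\nu)$ is the minimum of $(\E\norm{X-Y}^q)^{1/q}$ over couplings of $X\sim\mu$ and $Y\sim\nu$. For a grouping $\gamma=(g_i)$, $\err(\gamma)$ is the number of misclassified units under the best relabeling.

Let $\mathcal L_T(\sigma)$ be the set of laws of $H(\varepsilon)$, where $\varepsilon\sim N(0,I_m)$, the integer $m$ is arbitrary, and $H:\R^m\to\R^T$ is $\sigma$-Lipschitz. It contains every normal law with covariance at most $\sigma^2I$, and every density $e^{-U}$ with $\nabla^2U\succeq\sigma^{-2}I$ \citep{caffarelli}. It also contains the nonlinear autoregressions $v_t=a_t(v_{t-1},\varepsilon_t)$ with fixed $v_0$ when each $a_t$ is $\kappa$-Lipschitz in its first argument and $(1-\kappa)\sigma$-Lipschitz in its second, for some $\kappa<1$.

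\subsection{Identification of groups}

A choice of features replaces each distribution by a simpler one that shares those features. Call a map $F$ on distributions a \emph{feature map} if, for all $\mu,\nu$ and all finite mixtures,
\begin{equation}\label{feature}
W_2(F\mu,F\nu)\le W_2(\mu,\nu),\qquad F\Big(\sum_jp_j\mu_j\Big)=F\Big(\sum_jp_jF\mu_j\Big).
\end{equation}
Write $d(\mu,\nu)=W_2(F\mu,F\nu)$. The identity is a feature map. If $\mu$ has mean $\alpha$ and covariance $\Sigma$, other examples are:
\begin{itemize}
\item[(i)] means, $F\mu=N(\alpha,I)$;
\item[(ii)] means and a scalar variance, $F\mu=N(\alpha,T^{-1}\tr(\Sigma)I)$;
\item[(iii)] means and covariance matrices, $F\mu=N(\alpha,\Sigma)$;
\item[(iv)] block distributions: divide the periods into blocks of length at most $b$, and let $F\mu$ be the product of the marginals of $\mu$ on the blocks.
\end{itemize}
The inequality in \eqref{feature} is due to \citet{gelbrich} for (iii) and is elementary in the other cases. The equality holds because $F\mu$ is determined by integrals that $F$ preserves. In (iv) with $b=1$, $d^2$ is the sum over periods of the squared $L^2$ distances between quantile functions.

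For groups with shares $P_g$ and laws $\mu_g$, define the dispersion around their barycenter,
\[
V(P,\mu)=\inf_\nu\sum_gP_gW_2^2(F\mu_g,\nu).
\]
A wrong grouping replaces the $\mu_g$ by mixtures. The first result bounds from below the dispersion that is lost.

\begin{theorem}\label{thm:bary}
Let $F$ be a feature map. Let $P_{gh}\ge0$ sum to one, with row sums $P_g$ and positive column sums $Q_h$, and let $\lambda_h=\sum_g(P_{gh}/Q_h)\mu_g$. Then
\[
V(P,\mu)-V(Q,\lambda)\ \ge\ \sum_h\sum_{g<g'}P_{gh}P_{g'h}\,d^2(\mu_g,\mu_{g'}).
\]
\end{theorem}

Thus any reallocation that pools two groups with different features strictly lowers $V$. Nothing is assumed about the means.

\subsection{Estimation with chosen features}

Both estimators split the units into two halves. Each half serves in turn as the training sample $I$. Let $\widetilde\theta$ be the GFE slope on $I$, obtained by minimizing $\sum_{i\in I}\norm{y_i-x_i\theta-\alpha_{g_i}}^2$ over $(\theta,\alpha,\gamma)$. Put $\widehat v_i=y_i-x_i\widetilde\theta$ for all $N$ units. Ties and undefined cases below are resolved by any fixed rule.

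\begin{algorithm}[Barycenter estimator with reassignment]\label{alg:bary}\leavevmode
\begin{itemize}
\item[1.] For a grouping $\gamma$ of $I$, let $\widehat V(\gamma)$ be $V$ evaluated at the shares and empirical residual distributions of its nonempty groups. Let $\widetilde\gamma$ maximize $\widehat V$, and let $\widehat\mu_1,\dots,\widehat\mu_G$ be its empirical distributions.
\item[2.] Choose continuous scores $f_{gh}=-f_{hg}$ on $\mathcal K=\{v:\norm v\le2NT\}$ such that, for every law $\nu$ on $\mathcal K$ and all $g\neq h$,
\begin{equation}\label{score}
d(\nu,\widehat\mu_g)\le\Big(\frac12-\frac1N\Big)d(\widehat\mu_g,\widehat\mu_h)\quad\Longrightarrow\quad\nu f_{gh}>0 .
\end{equation}
\item[3.] Assign $i\notin I$ to group $g$ if $f_{gh}(\widehat v_i)>0$ for all $h\ne g$.
\item[4.] Exchange the halves and repeat. Match the two sets of labels so as to minimize the largest distance $d$ between matched distributions.
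\end{itemize}
\end{algorithm}

The proof of Theorem \ref{thm:chosen} shows that the scores exist. They can also be written down. Let $\varphi(a)+\psi(a')\le\norm{a-a'}^2/2$ be optimal Kantorovich potentials for $F\widehat\mu_g$ and $F\widehat\mu_h$, normalized so that each has integral $d^2(\widehat\mu_g,\widehat\mu_h)/4$. The function $f(z)=\sup_a\{\varphi(a)-\norm{z-a}^2\}$ satisfies
\[
\varphi(a)-\norm{z-a}^2\le f(z)\le\norm{z-a'}^2-\psi(a').
\]
Integrating against optimal couplings gives \eqref{score} for both groups whenever $\nu f=(F\nu)f$ for all $\nu$. This holds in (iv), where $f$ is a sum over blocks. It holds in (i)--(iii) when the fitted normal laws are nonsingular, since $f$ is then affine, isotropic quadratic or quadratic, respectively.

\subsection{Estimation with all features}

When $F$ is the identity, empirical distributions are too inaccurate. The next result supplies a replacement whose number of parameters does not depend on the number of shocks. Let $\omega$ be uniform on the unit sphere of $\R^{T^3}$.

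\begin{proposition}\label{prop:approx}
There is an absolute constant $C_0$ such that, for every $\mu\in\mathcal L_T(\sigma)$ and every integer $k\ge0$, some polynomial map $\pi:\R^{T^3}\to\R^T$ of degree at most $k$ satisfies
\[
W_2\big(\mu,\law\pi(\omega)\big)\le\sigma\sqrt{\frac T{k+1}}+C_0\sigma .
\]
\end{proposition}

Set $k=\lfloor\log N/(10\log T)\rfloor$, so that $T/(k+1)\le11\Lambda$. If $k\ge1$, the polynomial maps of degree at most $k$ form a space of dimension at most $T(T^3+1)^k\le T^{5k}\le\sqrt N$. Take a minimal $1$-net of its ball of radius $2NT$ in the norm $(\E\norm{\pi(\omega)}^2)^{1/2}$, and let $\mathcal M$ be the corresponding set of laws of $\pi(\omega)$. Then
\begin{equation}\label{size}
\log|\mathcal M|\le\sqrt N\log(5NT)=o(N).
\end{equation}
By Kantorovich--Rubinstein duality, each pair $\nu,\nu'\in\mathcal M$ has a $1$-Lipschitz function $f_{\nu\nu'}=-f_{\nu'\nu}$ with $\nu f_{\nu\nu'}-\nu'f_{\nu\nu'}=W_1(\nu,\nu')$. Let $\mathcal F$ be the set of these functions.

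\begin{algorithm}[Sieve estimator]\label{alg:all}
If $k=0$, compute $\widetilde\theta$ on one half and apply single-linkage clustering with $G$ clusters to all $N$ residual vectors. Otherwise:
\begin{itemize}
\item[1.] Obtain $\widehat\nu_1,\dots,\widehat\nu_G$ by minimizing, over $\nu_1,\dots,\nu_G\in\mathcal M$ and groupings $(g_i)$ of $I$,
\begin{equation}\label{sieve}
\max_{f\in\mathcal F}\ \frac1{|I|}\sum_{i\in I}\big|f(\widehat v_i)-\nu_{g_i}f\big|.
\end{equation}
\item[2.] With $f=f_{\widehat\nu_g\widehat\nu_h}$, put $f_{gh}=f-(\widehat\nu_gf+\widehat\nu_hf)/2$.
\item[3.] Apply Steps 3 and 4 of Algorithm \ref{alg:bary}, matching the fitted laws by $W_1$.
\end{itemize}
\end{algorithm}

Neither algorithm uses $\sigma$. Both are defined by global optimization, and I make no claim that they can be computed quickly. The purpose of Algorithm \ref{alg:all} is to establish what the data can reveal.

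\subsection{Connection to GFE and WGFE estimation}

Let $S^2$ be the total variance of the training residual vectors, and let $Q_h$ and $\widehat\Sigma_h$ be the share and covariance matrix of group $h$ under $\gamma$. In examples (i), (ii) and (iii), $S^2-\widehat V(\gamma)$ equals
\[
\sum_hQ_h\tr\widehat\Sigma_h,\qquad\Big(\sum_hQ_h\sqrt{\tr\widehat\Sigma_h}\Big)^2,\qquad\tr\overline\Sigma,
\]
respectively, where $\overline\Sigma$ is the covariance of a barycenter of the laws $N(0,\widehat\Sigma_h)$. Hence $\widetilde\gamma$ minimizes the GFE, WGFE and GGFE criteria with the slope held at $\widetilde\theta$. In (iv) with $b=1$, it minimizes the sum over periods of the variances of the share-weighted average quantile functions.

\section{Asymptotic Theory}\label{sec:asy}

Limits are taken as $N\to\infty$ along an arbitrary sequence $T=T_N\ge2$. The distribution of the data may change with $N$. The known number of groups $G\ge2$, the dimension $p$ of $\theta^0$, and the constants $\sigma$ and $M$ are fixed. I write w.p.a.1 for ``with probability approaching one.''

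\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[a.] The triples $(x_i,g_i^0,v_i)$ are i.i.d., with $\Pp(g_i^0=g)\ge1/M$ and $\norm{x_{it}}\le M$.
\item[b.] Given $x_i$ and $g_i^0=g$, the vector $v_i$ has law $\mu_g\in\mathcal L_T(\sigma)$. Its mean satisfies $\norm{\alpha_g}\le NT$.
\item[c.] For a grouping $\gamma$ of a half sample $I$, let $\overline x_i^\gamma$ average $x_j$ over the $j\in I$ with $(g_j,g_j^0)=(g_i,g_i^0)$. W.p.a.1, for all $\gamma$,
\[
\frac1{|I|T}\sum_{i\in I}(x_i-\overline x_i^\gamma)'(x_i-\overline x_i^\gamma)\succeq I_p/M .
\]
\end{itemize}
\end{assumption}

Part (c) is the rank condition of \citet{bm}. The bound on $\alpha_g$ is much weaker than the usual compactness. Part (b) excludes heavy tails and lagged outcomes among the covariates.

\subsection{Consistency of the preliminary slope}

Let $e=M\sqrt T\norm{\widetilde\theta-\theta^0}$. It depends only on the training sample, and $\norm{\widehat v_i-v_i}\le e$ for every $i$. The following quantitative form of the consistency theorem of \citet{bm} needs no separation.

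\begin{lemma}\label{lem:slope}
Under Assumption \ref{as}, $e=O_p(1+\sqrt{T/N})$.
\end{lemma}

\subsection{Consistency of group assignments}

\subsubsection{Chosen features}
Let $\Delta_F$ and $\overline\Delta_F$ be the smallest and largest of the distances $d(\mu_g,\mu_h)$, $g\ne h$. Let $\mu_{g,j}$ be the empirical distribution of $j$ independent draws from $\mu_g$. The sampling error of the features is
\[
\rho=\max_g\max_{1\le j\le N}\sqrt{j/N}\ \E\,d(\mu_{g,j},\mu_g).
\]

\begin{lemma}\label{lem:rho}
If every $\mu_g\in\mathcal L_T(\sigma)$, then $\rho^2/\sigma^2$ is $O(T/N)$ in examples (i) and (ii), and $O(T^2/N)$ in (iii). In (iv) it is $O(T\log\log N/N)$ for $b=1$ and $O(TN^{-2/(b+4)})$ for any fixed $b$.
\end{lemma}

\begin{theorem}\label{thm:chosen}
Let Assumption \ref{as} hold and let $F$ be a feature map. Put $r=\rho+\sigma(1+\sqrt{T/N})$ and suppose that
\begin{equation}\label{small}
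r\,\overline\Delta_F=o(\Delta_F^2).
\end{equation}
\begin{itemize}
\item[a.] The barycenter grouping satisfies $\err(\widetilde\gamma)/N=O_p(r\overline\Delta_F/\Delta_F^2)$.
\item[b.] For every $\epsilon>0$, the output $\widehat\gamma$ of Algorithm \ref{alg:bary} satisfies, w.p.a.1,
\[
\err(\widehat\gamma)<N\exp\Big\{-(1-\epsilon)\frac{\Delta_F^2}{8\sigma^2}\Big\}.
\]
In particular, $\err(\widehat\gamma)=0$ w.p.a.1 if $\Delta_F^2\ge(8+\epsilon)\sigma^2\log N$.
\end{itemize}
\end{theorem}

With two groups, or with comparable separations, \eqref{small} only says that $r=o(\Delta_F)$. The threshold $8\sigma^2\log N$ then applies to covariance matrices if $T^2=o(N\log N)$, and to marginal distributions if $T=O(N)$. For general $G$, consider the customary scaling in which the $\alpha_{gt}$ are bounded and $\Delta_F^2\asymp T\to\infty$. Then \eqref{small} holds automatically for blocks of fixed length, and it holds for GGFE if $T=o(N)$. The covariance matrices may be singular.

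\subsubsection{All features}
The main result requires no choice of features and no restriction such as \eqref{small}.

\begin{theorem}\label{thm:all}
Let Assumption \ref{as} hold. Fix $\epsilon\in(0,1]$, let $L=L_N\to\infty$, and suppose that
\begin{equation}\label{sep}
\Delta\ \ge\ (1+\epsilon)\,\sigma\sqrt{8L}+300\,MG\,\sigma\sqrt\Lambda .
\end{equation}
Then the output of Algorithm \ref{alg:all} satisfies $\err(\widehat\gamma)<Ne^{-L}$ w.p.a.1. In particular, if \eqref{sep} holds with $L=\log N$, every unit is classified correctly w.p.a.1.
\end{theorem}

\subsection{Necessity of separation}

Neither term in \eqref{sep} can be removed.

\begin{theorem}\label{thm:lower}
Let $p=1$ and $\epsilon\in(0,1)$. There are constants $c,M>0$, depending only on $G$, with the following property. For any sequence of estimators $(\widehat\gamma,\widehat\theta)$, each statement below holds for some sequence of models satisfying Assumption \ref{as}.
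\begin{itemize}
\item[a.] $\Delta^2=8(1-\epsilon)\sigma^2\log N$ and $\Pp(\err(\widehat\gamma)=0)\to0$.
\item[b.] If $\log N\le T^{2/3}$: $\Delta^2\ge c\sigma^2\Lambda$ and $\err(\widehat\gamma)/N\to_p1-1/G$.
\item[c.] If $\log N\le T^{2/3}$: $\Delta^2\ge c\sigma^2\Lambda$ and, for large $N$,
\[
\Pp\big(|\widehat\theta-\theta^0|\ge c\sigma N^{-1/4}T^{-1/2}\big)\ge1/3 .
\]
\end{itemize}
\end{theorem}

Part (a) is the familiar bound for shifted normal laws. These have $\Delta_F=\Delta$ in examples (i)--(iv), so the constant in Theorem \ref{thm:chosen} is also optimal. In parts (b) and (c), later errors are a group-specific nonlinear function of earlier ones. The function is Lipschitz, yet its values at the $N$ observed histories look independent. The construction uses dependence across distant periods, so the bound need not hold in smaller models that impose mixing.

\begin{corollary}\label{cor}
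Under Assumption \ref{as} with $p=1$ and $M$ large enough, the minimax value of $\Delta^2$ for exact recovery is of order $\sigma^2(\log N+\Lambda)$, with constants depending only on $G$ and $M$. If $\Lambda=o(\log N)$, it is $(8+o(1))\sigma^2\log N$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:all}. For necessity, use Theorem \ref{thm:lower}(a) when $\Lambda\le\log N$. Otherwise $\log^2N\le T\log T$, so that $\log N\le T^{2/3}$ for large $N$ and part (b) applies.
\end{proof}

\subsection{Asymptotic normality}

After exact recovery, any procedure that treats the estimated groups as known agrees with its infeasible version, up to labels. I state this for the least squares slope $\widehat\theta$ with estimated group-by-period effects. Let $\widetilde x_i=x_i-\E[x_i\mid g_i^0]$, $B=T^{-1}\E[\widetilde x_i'\widetilde x_i]$ and $\Omega=T^{-1}\E[\widetilde x_i'u_iu_i'\widetilde x_i]$.

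\begin{proposition}\label{prop:normal}
Suppose that the conditions for exact recovery in Theorem \ref{thm:chosen} or Theorem \ref{thm:all} hold, and that the eigenvalues of $B$ and $\Omega$ are bounded away from zero. Then, using the corresponding algorithm,
\[
\sqrt{NT}\,\Omega^{-1/2}B(\widehat\theta-\theta^0)\longrightarrow_dN(0,I_p).
\]
\end{proposition}

Together with Theorem \ref{thm:lower}(c), this shows that $\sigma^2\Lambda$ is also the order of the threshold for $\sqrt{NT}$-consistency whenever $\Lambda\ge\log N$.

\appendix
\section{Proofs}

I use the following standard facts. Here $\varepsilon$ is a standard normal vector.
\begin{itemize}
\item[(A)] \emph{Concentration} \citep{ledoux}. We have $\Var f(\varepsilon)\le\E\norm{\nabla f(\varepsilon)}^2$. If $f$ is $\ell$-Lipschitz, then $\Pp(f(\varepsilon)-\E f(\varepsilon)\ge t)\le e^{-t^2/(2\ell^2)}$ for $t\ge0$. In particular $\E\norm{u_i}^2\le\sigma^2T$, and $\max_i\norm{u_i}\le\sigma\sqrt T+2\sigma\sqrt{\log N}$ w.p.a.1.
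\item[(B)] \emph{Transport inequality} \citep{talagrand}. If $\mu\in\mathcal L_T(\sigma)$, then $W_2^2(\nu,\mu)\le2\sigma^2\KL(\nu\Vert\mu)$ for all $\nu$. This follows from the standard normal case applied to the density $(d\nu/d\mu)\circ H$. Hence conditioning $v\sim\mu$ on any event of probability $q$ moves its law by at most $\sigma\sqrt{2\log(1/q)}$.
\item[(C)] \emph{Hypercontractivity} \citep{nelson}. If $\varepsilon,\varepsilon'$ are jointly normal with cross-covariance $qI$, then
$\Pp(\varepsilon\in S,\varepsilon'\in S)\le\Pp(\varepsilon\in S)^{2/(1+|q|)}$ for every Borel set $S$.
\item[(D)] \emph{Gaussian comparison} \citep{gordon}. Write $w(S)=\E\sup_{a\in S}\langle\varepsilon,a\rangle$. A $1$-Lipschitz map does not increase $w$. If $A$ has $m$ rows and i.i.d.\ $N(0,1)$ entries, then $\E\sup_{a\in S}\norm{Aa}\le\sqrt m\sup_{a\in S}\norm a+w(S)$.
\item[(E)] \emph{Extension} \citep{kirszbraun}. A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
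\end{itemize}
Throughout, $n=|I|$. W.p.a.1, every true group makes up at least $1/(2M)$ of $I$.

\subsection{Proof of Theorem \ref{thm:bary}}

Fix $\nu$. Gluing optimal couplings gives random vectors $X_g\sim F\mu_g$ and $Z\sim\nu$ with $\E\norm{X_g-Z}^2=W_2^2(F\mu_g,\nu)$ for all $g$. With $\overline X=\sum_gP_gX_g$,
\begin{equation}\label{glue}
\sum_gP_g\E\norm{X_g}^2-\E\norm{\overline X}^2=\sum_gP_g\E\norm{X_g-\overline X}^2\le\sum_gP_gW_2^2(F\mu_g,\nu).
\end{equation}
Draw indices $J_h$, independently of each other and of $X=(X_g)$, with $\Pp(J_h=g)=P_{gh}/Q_h$. Put $Y_h=X_{J_h}$ and $\overline Y=\sum_hQ_hY_h$. By \eqref{feature}, $F\lambda_h=F(\law Y_h)$, so $W_2^2(F\lambda_h,F\law\overline Y)\le\E\norm{Y_h-\overline Y}^2$. Therefore
\[
V(Q,\lambda)\le\sum_hQ_h\E\norm{Y_h-\overline Y}^2=\sum_gP_g\E\norm{X_g}^2-\E\norm{\overline Y}^2 .
\]
Given $X$, the $Y_h$ are independent and $\overline Y$ has mean $\overline X$. Adding their conditional variances,
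\[
\E\norm{\overline Y}^2=\E\norm{\overline X}^2+\sum_h\sum_{g<g'}P_{gh}P_{g'h}\,\E\norm{X_g-X_{g'}}^2 .
\]
Now use $\E\norm{X_g-X_{g'}}^2\ge d^2(\mu_g,\mu_{g'})$ and \eqref{glue}, and take the infimum over $\nu$. \qed

\subsection{Proof of Proposition \ref{prop:approx}}

After scaling and translating, $\mu=\law H(\varepsilon)$ with $H:\R^m\to\R^T$ $1$-Lipschitz and $\E H(\varepsilon)=0$.

\emph{Step 1: truncation.} Let $\overline H$ be $H$ followed by projection on the ball of radius $\sqrt T$, and let $\overline\mu=\law\overline H(\varepsilon)$. The map $\overline H$ is $1$-Lipschitz. Since $\E\norm{H(\varepsilon)}\le\sqrt T$, (A) gives
\[
W_2^2(\mu,\overline\mu)\le\E\big(\norm{H(\varepsilon)}-\sqrt T\big)_+^2\le\Var\norm{H(\varepsilon)}\le1 .
\]
Let $H^{(j)}$ be the degree $j$ part of the Hermite expansion of $\overline H$, and put $H_k=\sum_{j\le k}H^{(j)}$. Then $\sum_jj\,\E\norm{H^{(j)}(\varepsilon)}^2=\E\norm{\nabla\overline H(\varepsilon)}_F^2\le T$, so
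\begin{equation}\label{hermite}
\E\norm{\overline H(\varepsilon)-H_k(\varepsilon)}^2\le T/(k+1).
\end{equation}

\emph{Step 2: reducing the number of shocks.} Let $D=T^3$ and let $A$ be an $m\times D$ matrix of i.i.d.\ $N(0,1)$ entries, independent of $\omega$. Unconditionally, $A\omega\sim N(0,I_m)$. Let $\mu_A$ be the law of $\overline H(A\omega)$ given $A$. I show that $\E W_2(\mu_A,\overline\mu)$ is bounded by an absolute constant.

Partition the ball into $J\le(3\sqrt T)^T$ Borel cells $S_j$ of diameter at most $2$. Write $p_j=\overline\mu(S_j)=e^{-\ell_j}$ and $Z_j=\mu_A(S_j)$, so that $\E Z_j=p_j$. Cells with $p_j=0$ can be dropped. Let $\omega'$ be an independent copy of $\omega$ and $q=\langle\omega,\omega'\rangle$. The odd moments of $q$ vanish and $\E q^{2j}\le(2j-1)!!/D^j$, so $\E e^{sq}\le e^{s^2/(2D)}$. Given $(\omega,\omega')$, the vectors $A\omega$ and $A\omega'$ have cross-covariance $qI$. By (C) and $2/(1+|q|)\ge2-2|q|$,
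\[
\E Z_j^2\le\E\,p_j^{2/(1+|q|)}\le p_j^2\,\E e^{2\ell_j|q|}\le2p_j^2e^{2\ell_j^2/D}.
\]
Jensen's inequality under the probability measure with density $Z_j/p_j$ then gives
\[
\E\sum_jZ_j\log\frac{Z_j}{p_j}\le\sum_jp_j\log\frac{\E Z_j^2}{p_j^2}\le\log2+\frac2D\sum_jp_j\ell_j^2 .
\]
The cells with $\ell_j>\log J+t$ have total mass at most $e^{-t}$. Hence $\sum_jp_j\ell_j^2\le(\log J+2)^2=O(T^3)$, and the last display is at most an absolute constant $C_1$.

Let $\mu_A'=\sum_jZ_j\,\overline\mu(\cdot\mid S_j)$. It gives each cell the same mass as $\mu_A$, so $W_2(\mu_A,\mu_A')\le2$. Moreover $\KL(\mu_A'\Vert\overline\mu)=\sum_jZ_j\log(Z_j/p_j)$. By (B), $\E W_2(\mu_A,\overline\mu)\le2+\sqrt{2C_1}$.

\emph{Step 3.} For fixed $A$, the map $\pi_A(\omega)=H_k(A\omega)$ is a polynomial of degree at most $k$. Let $\nu_A$ be its law given $A$. By \eqref{hermite}, $\E W_2^2(\mu_A,\nu_A)\le T/(k+1)$. Thus
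\[
\E W_2(\mu,\nu_A)\le\sqrt{T/(k+1)}+3+\sqrt{2C_1},
\]
and some realization of $A$ does at least as well as the average. \qed

\subsection{Proof of Lemma \ref{lem:slope}}

Let $\delta=\widetilde\theta-\theta^0$. Let $U$, $X_\delta$ and $\Gamma$ be the $n\times T$ matrices whose rows are $u_i$, $x_i\delta$, and the fitted minus the true group effects. Put $R=X_\delta+\Gamma$. The least squares property gives $\norm R_F^2\le2\langle U,R\rangle$.

The rows of $\Gamma$ are constant on intersections of true and fitted groups, so Assumption \ref{as}(c) gives $\norm R_F^2\ge nT\norm\delta^2/M$. Hence $\norm{X_\delta}_F$ and $\norm\Gamma_F$ are at most a constant times $\norm R_F$. Also, $\Gamma$ has rank at most $2G$.

Condition on covariates and labels. For unit vectors $a$ and $a'$, $\langle a,Ua'\rangle$ is a centered $\sigma$-Lipschitz function of the shocks. By (A) and $1/4$-nets of the two spheres, $\norm U=O_p(\sqrt n+\sqrt T)$. A variance calculation gives $\norm{\sum_ix_i'u_i}=O_p(\sqrt{nT})$. Thus
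\[
\norm R_F^2\le2\Big\lVert\sum_ix_i'u_i\Big\rVert\norm\delta+2\sqrt{2G}\,\norm U\norm\Gamma_F=O_p(\sqrt n+\sqrt T)\norm R_F .
\]
The result follows from $e\le M^{3/2}\norm R_F/\sqrt n$. \qed

\subsection{Proof of Lemma \ref{lem:rho}}

Let $u_1,\dots,u_j$ be centered draws from $\mu_g$, with covariance $\Sigma$ and average $\overline u$. Then $\E\norm{\overline u}^2\le\sigma^2T/j$, which settles (i).

For (ii), let $s^2=\tr\Sigma$ and $Z=(j^{-1}\sum_i\norm{u_i}^2)^{1/2}$. The distance is at most $2\norm{\overline u}+|Z-s|$. Since $\E Z^2=s^2$, (A) gives $\E(Z-s)^2\le2\Var Z\le2\sigma^2/j$.

For (iii), work on the range of $\Sigma$, in a basis of eigenvectors with eigenvalues $\lambda_a>0$. Let $E=j^{-1}\sum_iu_iu_i'-\Sigma$ and $\Sigma_s=\Sigma+sE\succeq(1-s)\Sigma$ for $s\in[0,1]$. The distance is at most $2\norm{\overline u}+\beta$, where $\beta=W_2(N(0,\Sigma_0),N(0,\Sigma_1))$. I bound $\beta$ by the length of this path, as in \citet{peyre}. For $s<1$, let the symmetric matrix $K_s$ solve $K_s\Sigma_s+\Sigma_sK_s=E$. The flow $\dot X_s=K_sX_s$ with $X_0\sim N(0,\Sigma)$ has $X_s\sim N(0,\Sigma_s)$, and
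\[
\E\norm{\dot X_s}^2=\max_{K=K'}\{\tr KE-\tr K\Sigma_sK\}\le\frac1{1-s}\sum_{a,a'}\frac{E_{aa'}^2}{2(\lambda_a+\lambda_{a'})}.
\]
Integrating the square root over $s$ gives $\beta^2\le2\sum_{a,a'}E_{aa'}^2/(\lambda_a+\lambda_{a'})$. By (A), $\E E_{aa'}^2\le2\sigma^2(\lambda_a+\lambda_{a'})/j$. So $\E\beta^2\le4\sigma^2T^2/j$.

For (iv) with $b=1$, the Gaussian isoperimetric inequality shows that each marginal is the image of $N(0,1)$ under a nondecreasing $\sigma$-Lipschitz map. For $j\ge3$ draws from $N(0,1)$, the expected squared $W_2$ distance of the empirical distribution from the truth is $O(\log\log j/j)$ \citep{bl}. For blocks, Theorem 1 of \citet{fg} bounds the same quantity by $O(\sigma^2j^{-2/(b+4)})$, because all centered moments are bounded by (A). Sum over periods or blocks. \qed

\subsection{Proof of Theorem \ref{thm:chosen}}

By \eqref{feature} and the joint convexity of $W_2^2$,
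\begin{equation}\label{convex}
d^2\Big(\sum_jp_j\mu_j,\sum_jp_j\nu_j\Big)\le W_2^2\Big(\sum_jp_jF\mu_j,\sum_jp_jF\nu_j\Big)\le\sum_jp_jd^2(\mu_j,\nu_j).
\end{equation}
Note also that \eqref{small} implies $r=o(\Delta_F)$ and $\Delta_F\to\infty$.

\emph{Part (a).} Condition on the labels, and let $S\subset I$ be a nonempty subset of true group $g$. The $d$-distance from $\mu_g$ to the empirical distribution of $(v_i)_{i\in S}$ is a $\sigma/\sqrt{|S|}$-Lipschitz function of the shocks, with mean at most $\rho\sqrt{N/|S|}$. Let $\widehat\mu_S$ be the empirical distribution of $(\widehat v_i)_{i\in S}$. By (A), with probability at least $1-2^ne^{-2n}$, all such $S$ satisfy
\begin{equation}\label{subsets}
\sqrt{|S|/n}\ d(\widehat\mu_S,\mu_g)\le\widehat r:=2\rho+2\sigma+e=O_p(r).
\end{equation}
For a grouping $\gamma$, let $P_{gh}$ be the share of $I$ with $g_i^0=g$ and $g_i=h$. Define $Q_h$ and $\lambda_h$ as in Theorem \ref{thm:bary}, omitting empty groups, and write $V(\gamma)=V(Q,\lambda)$. By \eqref{convex} and \eqref{subsets}, the empirical distributions $\widehat\mu_h^\gamma$ of its groups satisfy
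\begin{equation}\label{cells}
\sum_hQ_hd^2(\widehat\mu_h^\gamma,\lambda_h)\le G^2\widehat r^{\,2}.
\end{equation}
Minkowski's inequality gives $|\widehat V(\gamma)^{1/2}-V(\gamma)^{1/2}|\le G\widehat r$ for all $\gamma$. Since $\widetilde\gamma$ maximizes $\widehat V$, we get $V(\gamma^0)^{1/2}-V(\widetilde\gamma)^{1/2}\le2G\widehat r$. Also $V(\widetilde\gamma)\le V(\gamma^0)\le\overline\Delta_F^2$. Theorem \ref{thm:bary} now yields, for the shares of $\widetilde\gamma$,
\[
\sum_h\sum_{g<g'}P_{gh}P_{g'h}\,d^2(\mu_g,\mu_{g'})\le4G\widehat r\,\overline\Delta_F=o_p(\Delta_F^2).
\]
Each $g$ has an $h$ with $P_{gh}\ge1/(2MG)$. By the last display these $h$ are distinct w.p.a.1, so we can relabel to have $h=g$. The same display gives
\[
\sum_{g'\ne g}P_{g'g}\,d^2(\mu_g,\mu_{g'})=O_p(r\overline\Delta_F),
\]
which proves (a). Combining it with \eqref{convex} and \eqref{cells},
\begin{equation}\label{close}
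\max_gd(\widehat\mu_g,\mu_g)=o_p(\Delta_F).
\end{equation}

\emph{Part (b).} W.p.a.1 all $N$ residuals lie in $\mathcal K$. For a pair $g\ne h$, consider the two sets of laws on $\mathcal K$ defined by the left side of \eqref{score}. They are nonempty, convex by \eqref{convex}, and disjoint by the triangle inequality. They are weakly compact because $d\le W_2$. The Hahn--Banach theorem separates them strictly by a continuous function, and subtracting a constant gives $f_{gh}$. It can be taken from a countable dense set, which makes the choice measurable.

Condition on the training sample and take a unit outside $I$ from group $g$. Let $q$ be the probability that $\widehat v_i\in\mathcal K$ and $f_{gh}(\widehat v_i)\le0$. If $q>0$, let $\nu$ be the law of $\widehat v_i$ given this event. Then $\nu f_{gh}\le0$, so \eqref{score} and (B) give
\[
\Big(\frac12-\frac1N\Big)d(\widehat\mu_g,\widehat\mu_h)<d(\nu,\widehat\mu_g)\le e+\sigma\sqrt{2\log(1/q)}+d(\mu_g,\widehat\mu_g).
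\]
By \eqref{close}, $q\le\exp\{-(1-o_p(1))\Delta_F^2/(8\sigma^2)\}$. Sum over $h$ and apply Markov's inequality. By \eqref{close} again, Step 4 matches the labels correctly w.p.a.1. \qed

\subsection{Proof of Theorem \ref{thm:all}}

Since $T/N=o(\Lambda)$, Lemma \ref{lem:slope} gives $e\le\sigma\sqrt\Lambda+O_p(1)$.

Suppose first that $k=0$. Then $N<T^{10}$, $T\to\infty$, $\Lambda\ge T/11$ and $e=o_p(\sqrt T)$. By (A), w.p.a.1 every residual is within $2\sigma\sqrt T$ of its group mean. The means are at least $\Delta-2\sigma\sqrt T>8\sigma\sqrt T$ apart. Every distance within a group is then smaller than every distance between groups, so single linkage is exact. From now on let $k\ge1$.

\emph{Step 1: separation in $W_1$.} Take a $W_1$-optimal coupling $(X,Y)$ of $\mu_g$ and $\mu_h$. By Markov's inequality, the event $\norm{X-Y}\le(1+\epsilon/4)W_1(\mu_g,\mu_h)$ has probability at least $\epsilon/5$. Conditioning on it and applying (B) to both marginals,
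\[
W_2(\mu_g,\mu_h)\le(1+\epsilon/4)W_1(\mu_g,\mu_h)+2\sigma\sqrt{2\log(5/\epsilon)} .
\]
By \eqref{sep}, $\Delta_1=\min_{g\ne h}W_1(\mu_g,\mu_h)$ therefore satisfies
\begin{equation}\label{w1}
\Delta_1\ge(1+\epsilon/2)\sigma\sqrt{8L}+150MG\sigma\sqrt\Lambda-O(1).
\end{equation}

\emph{Step 2: the fitted laws.} By Proposition \ref{prop:approx}, there are $\nu_g^*\in\mathcal M$ with
\[
W_2(\nu_g^*,\mu_g)\le a:=\sigma\sqrt{11\Lambda}+C_0\sigma+1 .
\]
Indeed, the approximating polynomial has norm at most $NT+O(\sqrt T)\le2NT$ for large $N$, so it is within $1$ of the net.

Given the labels and for fixed $f\in\mathcal F$, the average $n^{-1}\sum_{i\in I}|f(v_i)-\mu_{g_i^0}f|$ has mean at most $\sigma$ and is $\sigma/\sqrt n$-Lipschitz in the shocks. By (A) and \eqref{size}, it is at most $2\sigma$ for all $f\in\mathcal F$, except with probability $|\mathcal M|^2e^{-n/2}\to0$. At $(\nu_g^*)$ and the true grouping, the criterion \eqref{sieve} is then at most
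\[
\beta:=2\sigma+e+a\le5\sigma\sqrt\Lambda+O_p(1).
\]
The same bound holds at the minimizer, whose grouping I denote by $(g_i)$. Consequently
\[
\frac1n\sum_{i\in I}\big|\nu^*_{g_i^0}f-\widehat\nu_{g_i}f\big|\le2\beta\qquad\text{for all }f\in\mathcal F.
\]
For each $g$ there is an $h$ such that a share of at least $1/(2MG)$ of $I$ has $(g_i^0,g_i)=(g,h)$. Taking $f=f_{\nu_g^*\widehat\nu_h}$ gives $W_1(\nu_g^*,\widehat\nu_h)\le4MG\beta$, and hence
\[
W_1(\mu_g,\widehat\nu_h)\le\beta':=5MG\beta .
\]
By \eqref{w1} and $L\to\infty$, w.p.a.1
\begin{equation}\label{margin}
\Delta_1/2-3\beta'\ge(1+\epsilon/4)\sigma\sqrt{2L}.
\end{equation}
In particular $\Delta_1>6\beta'$. So $g\mapsto h$ is a bijection, which we take to be the identity, and the labels from the two halves are matched correctly.

\emph{Step 3: assignment.} The score $f_{gh}$ is $1$-Lipschitz and depends only on the training sample. It satisfies
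\[
\mu_gf_{gh}\ge\tfrac12W_1(\widehat\nu_g,\widehat\nu_h)-\beta'\ge\Delta_1/2-2\beta' .
\]
Take a unit outside $I$ from group $g$. Since $e\le\beta'$, the event $f_{gh}(\widehat v_i)\le0$ requires $f_{gh}(v_i)$ to fall at least $\Delta_1/2-3\beta'$ below its mean. By (A) and \eqref{margin}, its conditional probability is at most $e^{-(1+\epsilon/2)L}$. Summing over $h$ and applying Markov's inequality in each half gives $\err(\widehat\gamma)<Ne^{-L}$ w.p.a.1. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $m=\lfloor T/3\rfloor$ and $x_{it}=X_i\mathbf 1\{t>2m\}$, with $X_i$ uniform on $[-1,1]$. By the Glivenko--Cantelli theorem, w.p.a.1 any $G^2$ points leave at least half of the $X_i$, $i\in I$, at distance at least $1/(4G^2)$ from all of them. So Assumption \ref{as}(c) holds with $M$ depending only on $G$. In parts (a) and (b), $\theta^0=0$ and the labels are uniform and independent of $X_i$.

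\emph{Part (a).} Let $\mu_g=N(g\Delta e_1,\sigma^2I)$, where $e_1$ is the first coordinate vector. The probability of getting every label right is maximized by the rule that assigns each unit to the nearest mean. This rule errs independently across units, each time with probability at least
\[
\Pp\big(N(0,1)>\Delta/(2\sigma)\big)\ge N^{-1+\epsilon/2}
\]
for large $N$. Allowing for relabelings, $\Pp(\err(\widehat\gamma)=0)\le G!\,(1-N^{-1+\epsilon/2})^N\to0$.

\emph{Construction for parts (b) and (c).} Let $k=\lceil12\log(NT)/\log T\rceil$. Since $\log N\le T^{2/3}$, for large $N$ we have
\begin{equation}\label{k}
m/k\ge\Lambda/52,\qquad 2k/m\le T^{-1/4},\qquad(2k/m)^k\le(NT)^{-3}.
\end{equation}
On the unit sphere of $\R^m$ define $\Phi(s)=s^{\otimes k}/\sqrt k$. This map is $1$-Lipschitz, because $1-q^k\le k(1-q)$ for $|q|\le1$. Let $A$ be an $m\times m^k$ matrix of i.i.d.\ $N(0,1)$ entries. Call a unit vector $s$ \emph{regular for $A$} if
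\[
\norm{A\Phi(s')-A\Phi(s)}\le10\sqrt m\,\norm{s'-s}\qquad\text{for all unit vectors }s' .
\]

\begin{lemma}\label{lem:regular}
For large $N$, each fixed $s$ is regular with probability at least $1-e^{-m}$.
\end{lemma}

\begin{proof}
Let $Z_\tau=\sup\{\norm{A\Phi(s')-A\Phi(s)}:\norm{s'-s}\le\tau\}$. By (D), $\E Z_\tau\le2\tau\sqrt m$. As $Z_\tau$ is $\tau$-Lipschitz in $A$, (A) gives $Z_\tau\le4\tau\sqrt m$ except with probability $e^{-2m}$. Apply this to $\tau=2^{1-j}$ for $0\le j\le\lceil2k\log_2m\rceil$. The required inequality follows for $\norm{s'-s}\ge m^{-2k}$.

For closer points, let $t\le2\norm{s'-s}$ be the geodesic distance. Along a unit-speed geodesic, the second derivative of $\Phi$ has norm at most $k^{3/2}$. Hence
\[
\norm{A\Phi(s')-A\Phi(s)}\le t\norm{A\,D\Phi(s)}+\tfrac12t^2k^{3/2}\norm A .
\]
The differential $D\Phi(s)$ is an isometry on the tangent space. By (A) and (D), $\norm{A\,D\Phi(s)}\le4\sqrt m$ and $\norm A\le4m^{k/2}$, except with probability $2e^{-2m}$. The right side is then at most $(4\sqrt m+1)t\le10\sqrt m\norm{s'-s}$. The total failure probability is $O(k\log m)e^{-2m}\le e^{-m}$.
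\end{proof}

Draw independent copies $\mathbf A=(A_1,\dots,A_G)$ and put $\xi_g(z)=A_g\Phi(z/\norm z)$. Let $R$ be the set of $z\in\R^m$ such that $\norm z\ge\sqrt m/2$, the direction $z/\norm z$ is regular for every $A_g$, and
\[
\norm{\xi_g(z)}^2\le2m/k,\qquad\norm{\xi_g(z)-\xi_h(z)}^2\ge m/k\qquad\text{for all }g\ne h .
\]
For fixed $z$ the $\xi_g(z)$ are independent $N(0,I_m/k)$. By Lemma \ref{lem:regular}, chi-squared tail bounds and Fubini's theorem, the expected $N(0,I_m)$ measure of $R^c$ is at most $e^{-c_1m}$ for some $c_1>0$. Call $\mathbf A$ \emph{good} if this measure is at most $N^{-2}$. Since $N^2e^{-c_1m}\to0$, $\mathbf A$ is good w.p.a.1.

Fix a good $\mathbf A$. Each $\xi_g$ is $20$-Lipschitz on $R$, so by (E) it has a $20$-Lipschitz extension $H_g$ to $\R^m$. Let $\mu_g$ be the law of
\begin{equation}\label{hard}
\sigma\big(z/21,\ H_g(z)/21,\ \zeta\big),\qquad(z,\zeta)\sim N(0,I_m)\otimes N(0,I_{T-2m}).
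\end{equation}
Then $\mu_g\in\mathcal L_T(\sigma)$, and its mean has norm $O(\sqrt T)$. The function $(z,z')\mapsto\norm{z'-H_g(z)}$ is $21$-Lipschitz. It vanishes on the graph of $H_g$, and is at least $\sqrt{m/k}$ on the graph of $H_h$ over $R$. Hence
\[
W_2(\mu_g,\mu_h)\ge W_1(\mu_g,\mu_h)\ge(1-N^{-2})\frac\sigma{441}\sqrt{m/k}.
\]
By \eqref{k}, $\Delta^2\ge c\sigma^2\Lambda$. This bound uses only the first $2m$ coordinates.

\emph{The first $2m$ coordinates are uninformative.} Define a \emph{raw} experiment by using $\xi_g$ in place of $H_g$ in \eqref{hard}. For good $\mathbf A$, its sample can be coupled with that of the actual model so that they agree with probability at least $1-1/N$.

Now average the raw experiment over $\mathbf A$. Condition on $(X_i,g_i^0,z_i,\zeta_i)_{i\le N}$ and put $s_i=z_i/\norm{z_i}$. The $N\times m$ matrix with rows $\xi_{g_i^0}(z_i)$ has independent columns with law $N(0,(I+E)/k)$, where
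\[
E_{ij}=\mathbf 1\{i\ne j,\ g_i^0=g_j^0\}\langle s_i,s_j\rangle^k .
\]
If $\norm E_F\le1/2$, the Kullback--Leibler divergence of this matrix from the case $E=0$ is at most $m\norm E_F^2/2$. By \eqref{k},
\[
m\,\E\norm E_F^2\le mN^2(2k/m)^k\to0 .
\]
So the joint law of data and labels is within $o(1)$ in total variation of a \emph{reference} experiment, in which the first $2m$ coordinates are independent of all $(X_i,g_i^0,\zeta_i)$.

\emph{Part (b).} In the reference experiment the data are independent of the labels. By Hoeffding's inequality and a union bound over relabelings, the event $\err(\widehat\gamma)/N\le1-1/G-N^{-1/4}$ has probability $o(1)$ there. Its probability is therefore $o(1)$ on average over $\mathbf A$, and hence for some good $\mathbf A$. Since $\err(\widehat\gamma)/N\le1-1/G$ always holds, (b) follows.

\emph{Part (c).} Given $X_i$, let groups $1$ and $2$ have probabilities $(1-X_i/2)/G$ and $(1+X_i/2)/G$, and let the others have probability $1/G$. Put $T'=T-2m$ and $a=N^{-1/4}/4$. Compare two hypotheses. Under the first, $\theta^0=0$ and the laws are \eqref{hard}. Under the second, $\theta^0=\sigma a/(G\sqrt{T'})$, and each of the last $T'$ coordinates of $\mu_g$ is shifted by $\sigma b_g/\sqrt{T'}$. Here $b_1=a$, $b_2=-a$ and the other $b_g$ are zero. Both hypotheses satisfy Assumption \ref{as} and $\Delta^2\ge c\sigma^2\Lambda$.

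In the two reference experiments, the laws of the data differ only through the statistic $(\sigma\sqrt{T'})^{-1}\sum_{t>2m}y_{it}$. Given $X_i$, it is standard normal under the first hypothesis. Under the second it is shifted by $S=b_{g_i^0}+aX_i/G$, which satisfies $\E[S\mid X_i]=0$ and $|S|\le2a$. With $S'$ a conditionally independent copy, the chi-squared divergence per unit is
\[
\E e^{SS'}-1\le\E(SS')^2\le16a^4=1/(16N).
\]
By Pinsker's inequality, the total variation distance between the reference samples is below $1/5$.

Let $q_j(\mathbf A)$ be the raw probability, under hypothesis $j$, that $|\widehat\theta-\theta^0|\ge\sigma a/(2G\sqrt{T'})$. The two-point testing bound gives $\E[q_1(\mathbf A)+q_2(\mathbf A)]\ge4/5-o(1)$. So for some good $\mathbf A$ and some $j$, the probability in the actual model is at least $2/5-o(1)$. \qed

\subsection{Proof of Proposition \ref{prop:normal}}

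W.p.a.1, $\widehat\theta$ is the least squares estimator based on the true groups. Let $n_g$ be the size of group $g$, and let $\overline x_g$ and $\overline u_g$ be its averages of $\widetilde x_i$ and $u_i$. Then
\[
\Big(\sum_i\widetilde x_i'\widetilde x_i-\sum_gn_g\overline x_g'\overline x_g\Big)(\widehat\theta-\theta^0)=\sum_i\widetilde x_i'u_i-\sum_gn_g\overline x_g'\overline u_g .
\]
We have $\sum_gn_g\norm{\overline x_g}_F^2=O_p(T)$, and $\widetilde x_i'\widetilde x_i/T$ is bounded. So the matrix on the left is $NT(B+o_p(1))$. Given covariates and labels, the last sum has mean zero and variance $O_p(T)$, so it is $o_p(\sqrt{NT})$. The vectors $T^{-1/2}\widetilde x_i'u_i$ are i.i.d.\ and centered, with covariance $\Omega$, and their fourth moments are bounded by (A). Lyapunov's theorem completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Agueh and Carlier(2011)]{ac} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.

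\bibitem[Aguilar Loyo and Boot(2025)]{boot} J. Aguilar Loyo and T. Boot. Grouped heterogeneity in linear panel data models with heterogeneous error variances. \emph{J. Bus. Econom. Statist.} 43, 2025.

\bibitem[Aragam et~al.(2020)]{aragam} B. Aragam, C. Dan, E. Xing and P. Ravikumar. Identifiability of nonparametric mixture models and Bayes optimal clustering. \emph{Ann. Statist.} 48, 2020.

\bibitem[Bizeul and Klartag(2025)]{bk} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

\bibitem[Bobkov and Ledoux(2019)]{bl} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.

\bibitem[Bonhomme and Manresa(2015)]{bm} S. Bonhomme and E. Manresa. Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 2015.

\bibitem[Caffarelli(2000)]{caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

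\bibitem[Chen and Yang(2021)]{cy} X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem[Chen and Zhang(2021)]{cz} X. Chen and A. Y. Zhang. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402, 2021.

\bibitem[Chetverikov and Manresa(2022)]{cm} D. Chetverikov and E. Manresa. Spectral and post-spectral estimators for grouped panel data models. Preprint, 2022.

\bibitem[Cohen-Steiner and de~Vitis(2019)]{csv} D. Cohen-Steiner and A. C. de Vitis. Spectral properties of radial kernels and clustering in high dimensions. arXiv:1906.10583, 2019.

\bibitem[Fournier and Guillin(2015)]{fg} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.

\bibitem[Gao et~al.(2018)]{gao} R. Gao, L. Xie, Y. Xie and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. \emph{NeurIPS}, 2018.

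\bibitem[Gelbrich(1990)]{gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147, 1990.

\bibitem[Ghazi et~al.(2018)]{gkr} B. Ghazi, P. Kamath and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. \emph{Computational Complexity Conference}, 2018.

\bibitem[Gordon(1985)]{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.

\bibitem[Huang and Gu(2025)]{hg} C. Huang and Y. Gu. Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580, 2025.

\bibitem[Kirszbraun(1934)]{kirszbraun} M. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22, 1934.

\bibitem[Klivans et~al.(2008)]{kos} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

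\bibitem[Le~Cam(1973)]{lecam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.

\bibitem[Ledoux(2001)]{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Lu and Zhou(2016)]{lz} Y. Lu and H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

\bibitem[Marton(1996)]{marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.

\bibitem[Mugnier(2022)]{mugnier} M. Mugnier. A simple and computationally trivial estimator for grouped fixed effects models. Preprint, 2022.

\bibitem[Ndaoud(2022)]{ndaoud} M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2022.

\bibitem[Nelson(1973)]{nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.

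\bibitem[Peyre(2018)]{peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.

\bibitem[Rivero(2023)]{rivero} J. A. Rivero. Unobserved grouped heteroskedasticity and fixed effects. arXiv:2310.14068, 2023.

\bibitem[Schreuder et~al.(2021)]{sbd} N. Schreuder, V.-E. Brunel and A. Dalalyan. Statistical guarantees for generative models without domination. \emph{Algorithmic Learning Theory}, 2021.

\bibitem[Talagrand(1996)]{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem[Yang and Tabak(2021)]{yt} H. Yang and E. Tabak. Clustering, factor discovery and optimal transport. \emph{Information and Inference} 10, 2021.

\bibitem[Yatracos(1985)]{yatracos} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.

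\end{thebibliography}
\end{document}
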